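\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\proof}{\emph{Proof.}\ \ }
\newcommand{\qed}{~~$\Box$}
\newcommand{\wqap}{Wiener Max-QAP}
\newcommand{\coX}{\overline{X}}

\title{{\bf A sorting argument for the Wiener maximum\\ quadratic assignment problem}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
\c{C}ela, Schmuck, Wimer and Woeginger proved that the Wiener maximum quadratic
assignment problem is NP-hard but has a pseudo-polynomial algorithm, and that a tree of
largest Wiener index with given degrees can be found in quadratic time.
We give a simpler proof of these results, with the same time bounds.

The proof rests on a single operation: split a solution at its best cut, and sort the two
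sides. By concavity, no cut loses value. On a line this produces a V-shaped permutation,
and on an arbitrary tree it produces a V-shaped caterpillar.
\end{abstract}

\medskip
\section{Introduction}
In the \emph{Quadratic Assignment Problem} (QAP) of Koopmans \& Beckmann \cite{KB}, one is
given $n\times n$ matrices $(a_{ij})$ and $(b_{ij})$ and optimizes
$\sum_{i,j}a_{\pi(i)\pi(j)}b_{ij}$ over the permutations $\pi$ of $\{1,\ldots,n\}$.
\c{C}ela, Schmuck, Wimer \& Woeginger \cite{CSWW} determined the complexity of a special
case that arises in chemical graph theory. This paper reproves all of their theorems.
The only result that we use without proof is the NP-hardness of a partition problem.

\subsection{The \wqap}
An instance consists of \emph{items} $1,\ldots,n$ with integer \emph{weights}
$0\le\alpha_1\le\cdots\le\alpha_n$, and of integer points $\beta_1\le\cdots\le\beta_n$.
One has to place the items on the points so as to maximize
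\[
Z(\pi) ~=~ \sum_{i=1}^n\sum_{j=1}^n \alpha_{\pi(i)}\,\alpha_{\pi(j)}\,|\beta_i-\beta_j|.
\]
Throughout, we write
\[
S=\sum_{i=1}^n\alpha_i,\qquad f(x)=x(S-x),\qquad
P_t(\pi)=\sum_{i=1}^t\alpha_{\pi(i)},\qquad \delta_t=\beta_{t+1}-\beta_t .
\]
For $i<j$, the distance $\beta_j-\beta_i$ is the sum of the gaps $\delta_t\ge0$ with
$i\le t<j$. Collecting the coefficient of each gap gives
\begin{equation}
\label{eq:cut}
Z(\pi) ~=~ 2\sum_{t=1}^{n-1}\delta_t\,f(P_t(\pi)).
\end{equation}

The main result of \cite{CSWW} says that the {\wqap} is NP-hard in the ordinary sense and
can be solved in $O(n^2S)$ time. We prove hardness in Section~\ref{sec:complexity}, the
existence of a V-shaped optimum in Section~\ref{sec:structure}, and the time bound in
Section~\ref{sec:algorithm}.

In \cite{CSWW}, the V-shape comes from a decomposition property, a constrained five-point
subproblem and two exchange inequalities; the argument is given for distinct weights and
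distinct points. For unit gaps and positive weights, Zhang, Liu \& Han
\cite[Lemma~2.5]{ZLH} had already worked with the sum in (\ref{eq:cut}), and had read off
the V-shape from the signs of adjacent exchanges in an optimal solution. This is the closest
earlier argument that we know. Goubko \cite{Goubko} also uses exchanges, and he treats zero
weights by perturbation.

We use instead a sorting lemma with a two-line proof (Lemma~\ref{le:sort}). It applies to
any solution, optimal or not, and it bounds each term of (\ref{eq:cut}) separately. Thus the
gaps play no role, and equal weights, zero weights and coinciding points need no attention.
The dynamic program then follows by splitting one term off a sum, with no decomposition
property.

Our contribution is this lemma and its two applications. The hardness reduction and the
design of the dynamic program are those of \cite{CSWW}. Sorting in opposite directions on
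the two sides of a central point is a familiar idea in scheduling around a common due date,
as is dynamic programming over V-shaped sequences; see Baker \& Scudder \cite{BS} and
De, Ghosh \& Wells \cite{DGW}.

\subsection{The Wiener index of a tree}
Adding up the distances over all unordered vertex pairs of a tree $T$ gives its
\emph{Wiener index} $W(T)$; see Wiener \cite{Wiener}. Answering a question of Wang
\cite{Wang}, the paper \cite{CSWW} shows how to maximize $W(T)$ in $O(r^2)$ time over all
trees with a given degree sequence of length $r$.

That proof has a second structural ingredient, namely the theorem of Shi \cite{Shi} that
the maximizers are \emph{caterpillars} (trees whose non-leaves form a path). Zhang, Liu \&
Han \cite{ZLH} quote this theorem as well. Schmuck, Wagner \& Wang \cite{SWW} and Goubko
\cite{Goubko} prove extensions of it by exchanging branches while preserving the degrees.
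After passing to caterpillars, \cite{CSWW} adds two artificial items with prescribed
positions and adapts the dynamic program to them.

Section~\ref{sec:tree} needs neither Shi's theorem nor artificial items. The same sorting
lemma takes an arbitrary tree to a V-shaped caterpillar in one step, and leaves an
unconstrained {\wqap}. The two trees are compared edge by edge, in the spirit of the
order on trees studied by Vuki\v{c}evi\'c \& Sedlar \cite{VS} and by Song, Huang \& Wang
\cite{SHW}.

\medskip
\section{Complexity of the \wqap}
\label{sec:complexity}
For completeness we recall the reduction of \cite{CSWW}. It starts from the following
NP-hard problem; see Garey \& Johnson \cite[problem SP12]{GJ}.
\begin{quote}
{\sc Problem:} {\sc Equal-Size Partition}
\\[1.0ex]
{\sc Input:} Positive integers $q_1\le\cdots\le q_{2k}$ of total $2Q$.
\\[1.0ex]
{\sc Question:} Do some $k$ of these integers add up to $Q$?
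\end{quote}
Take $n=2k$ and $\alpha_i=q_i$, and put $k$ points at $0$ and $k$ points at $1$.
The only non-zero gap is $\delta_k=1$, so (\ref{eq:cut}) reads
$Z(\pi)=2Q^2-2(P_k(\pi)-Q)^2$. Hence the optimum is at least $2Q^2$ exactly when the answer
is yes.

\begin{theorem}
\label{th:hard}
Solving the {\wqap} is NP-hard (in the ordinary sense).
\qed
\end{theorem}

\medskip
\section{Structure of the \wqap}
\label{sec:structure}
For a set $X$ of items, let $\alpha(X)$ be its total weight and $\coX$ its complement.
Its \emph{cut value} is
\[
c(X) ~=~ f(\alpha(X)) ~=~ \alpha(X)\,\alpha(\coX) ~=~ c(\coX).
\]
For $1\le t\le|X|$, let $X_t$ be the set of the $t$ largest items of $X$; this is a heaviest
$t$-element subset of $X$. Likewise, $\coX_t$ consists of the $t$ largest items of $\coX$.

\begin{lemma}[Sorting lemma]
\label{le:sort}
If $Y\subseteq X$ and $c(Y)\le c(X)$, then $c(Y)\le c(X_t)$ for every positive integer $t$
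with $|Y|\le t\le|X|$.
\end{lemma}
\proof
The weights are non-negative, so $\alpha(Y)\le\alpha(X_t)\le\alpha(X)$.
As $f$ is concave, it follows that $c(X_t)\ge\min\{c(Y),c(X)\}=c(Y)$.
\qed

\begin{definition}
A permutation is \emph{V-shaped} if it is a decreasing sequence followed by an increasing
sequence, either of which may be empty. We write $\pi_X$ for the V-shaped permutation that
lists $X$ in decreasing order and then $\coX$ in increasing order.
\end{definition}
So the first $t$ entries of $\pi_X$ form $X_t$ if $t\le|X|$, and its last $t$ entries form
$\coX_t$ if $t\le|\coX|$.

\begin{theorem}
\label{th:V}
For every permutation $\pi$ there is a set $X$ with $Z(\pi)\le Z(\pi_X)$.
In particular, some V-shaped permutation is optimal.
\end{theorem}
\proof
Choose $p\in\{1,\ldots,n\}$ with $f(P_p(\pi))$ largest, and let
$X=\{\pi(1),\ldots,\pi(p)\}$. Then every prefix and every suffix of $\pi$ has cut value at
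most $c(X)=c(\coX)$.
For $t\le p$, apply Lemma~\ref{le:sort} to $X$ and the first $t$ entries of $\pi$.
For $p<t<n$, apply it to $\coX$ and the last $n-t$ entries of $\pi$, with $n-t$ in place
of $t$. In both cases we obtain $f(P_t(\pi))\le f(P_t(\pi_X))$.
Now use (\ref{eq:cut}).
\qed

\medskip
\section{An algorithm for the \wqap}
\label{sec:algorithm}
It remains to maximize (\ref{eq:cut}) over the V-shaped permutations. We may assume
$S\ge1$, and as in \cite{CSWW} we charge unit time for an arithmetic operation.
Put $M_k=\alpha_1+\cdots+\alpha_k$. For integers $1\le k\le n$, $0\le m\le n-k$ and
$0\le L\le S-M_k$, define
\begin{equation}
\label{eq:F}
F(k,m,L) ~=~ \max_{\sigma}~\sum_{t=1}^{k-1}\delta_{m+t}\,f(L+P_t(\sigma)),
\end{equation}
where $\sigma$ runs through the V-shaped permutations of $\{1,\ldots,k\}$.
(Think of $m$ items of total weight $L$ standing to the left of $\sigma$.)
Then $F(1,m,L)=0$, and by (\ref{eq:cut}) and Theorem~\ref{th:V} the optimum is $2F(n,0,0)$.

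For $k\ge2$, the V-shaped permutations of $\{1,\ldots,k\}$ are exactly those obtained by
writing $k$ before or after a V-shaped permutation of $\{1,\ldots,k-1\}$.
Split off the first term of the sum in (\ref{eq:F}) in the former case, and the last term in
the latter. This gives
\begin{equation}
\label{eq:rec}
F(k,m,L) ~=~ \max\left\{
\begin{array}{l}
\delta_{m+1}\,f(L+\alpha_k)+F(k-1,m+1,L+\alpha_k),\\[0.7ex]
\delta_{m+k-1}\,f(L+M_{k-1})+F(k-1,m,L)
\end{array}\right\}.
\end{equation}

\begin{theorem}
\label{th:dp}
An optimal permutation for the {\wqap} can be computed in $O(n^2\cdot\sum\alpha_i)$ time.
If all gaps equal $1$, then $O(n\cdot\sum\alpha_i)$ time suffices.
\end{theorem}
\proof
Both triples on the right of (\ref{eq:rec}) lie in the stated range. So we can fill in the
$O(n^2S)$ values of $F$ by increasing $k$, in constant time each. Tracing the maximizing
choices back from $(n,0,0)$ yields the permutation. If all gaps equal $1$, then
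(\ref{eq:F}) does not depend on $m$, and only $O(nS)$ values are needed.
\qed

\medskip
\section{Maximizing the Wiener index of a tree}
\label{sec:tree}
Let $d_1,\ldots,d_r$ be positive integers with sum $2r-2$. Number them so that
$d_1\le\cdots\le d_n$ are the ones exceeding $1$, and call $1,\ldots,n$ the \emph{inner}
vertices. If $n\le1$, the only tree with these degrees is a star, so let $n\ge2$.
Give every vertex $i$ the weight $\alpha_i=d_i-1$. Leaves have weight zero, and we take the
inner vertices as our items. Their total weight is $S=r-2$.

Let $T$ be any tree with these degrees, and let $T^\circ$ be its subtree on the inner
vertices. For an edge $e$ of $T$, let $c(e)$ be the product of the weights of the two
components of $T-e$. This is the cut value of the set of inner vertices on either side, and
it vanishes unless $e$ belongs to $T^\circ$.
If a component has $s$ vertices, then their degrees in $T$ add up to $2(s-1)+1$, so its
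weight is $s-1$. Therefore the number of vertex pairs whose path uses $e$ is
\[
s(r-s) ~=~ (r-1)+(s-1)(r-s-1) ~=~ (r-1)+c(e).
\]
Summing over the $r-1$ edges gives
\begin{equation}
\label{eq:W}
W(T) ~=~ (r-1)^2+\sum_{e\in E(T^\circ)}c(e).
\end{equation}
(Counting by edges goes back to Wiener \cite{Wiener}; for caterpillars, (\ref{eq:W}) is
Lemma~2.2 of \cite{ZLH}.)

Given a permutation $\pi$ of the items, form the path $\pi(1),\ldots,\pi(n)$ and attach
leaves until each vertex $i$ has degree $d_i\ge2$. This takes
$\sum_{i\le n}d_i-2(n-1)=r-n$ leaves, so the resulting caterpillar $T_\pi$ has the prescribed
degree sequence. With the points $\beta_i=i$, equations (\ref{eq:cut}) and (\ref{eq:W}) give
\begin{equation}
\label{eq:cat}
W(T_\pi) ~=~ (r-1)^2+\tfrac12\,Z(\pi).
\end{equation}

\begin{lemma}
\label{le:tree}
For every tree $T$ with the prescribed degrees there is a set $X$ with
$W(T)\le W(T_{\pi_X})$.
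\end{lemma}
\proof
Choose an edge $e^*$ of $T^\circ$ with $c(e^*)$ largest, and let $X$ and $\coX$ be the vertex
sets of the components of $T^\circ-e^*$. Root the component $X$ at its endpoint of $e^*$,
and list its vertices as $v_1,\ldots,v_{|X|}$ by non-increasing depth.
The edges inside $X$ are the edges $e_t$ from $v_t$ to its parent, for $1\le t<|X|$.

The edge $e_t$ cuts off the set $Y$ formed by $v_t$ and its descendants in $T^\circ$.
We have $Y\subseteq\{v_1,\ldots,v_t\}$ and $c(Y)=c(e_t)\le c(e^*)=c(X)$, so
Lemma~\ref{le:sort} gives $c(e_t)\le c(X_t)$.
The same reasoning applies to $\coX$. Hence
\[
\sum_{e\in E(T^\circ)}c(e) ~\le~
\sum_{t=1}^{|X|-1}c(X_t)~+~c(X)~+\sum_{t=1}^{|\coX|-1}c(\coX_t).
\]
The terms on the right are precisely the cut values of the $n-1$ edges on the inner path of
$T_{\pi_X}$. Now use (\ref{eq:W}).
\qed

\medskip
By Lemma~\ref{le:tree} and (\ref{eq:cat}), any optimal permutation $\pi$ for the weights
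$\alpha_i=d_i-1$ and the points $\beta_i=i$ gives an optimal tree $T_\pi$. All gaps equal $1$
and $n,S\le r$, so Theorem~\ref{th:dp} yields the following.

\begin{theorem}
\label{th:tree}
Given the degree sequence of a tree on $r$ vertices, a tree of largest Wiener index with
this degree sequence can be computed in $O(r^2)$ time.
\qed
\end{theorem}

\medskip
\section{Conclusions}
The algorithms of \cite{CSWW} need two structural facts: some optimal permutation is
V-shaped, and some optimal tree is a caterpillar. Both follow by sorting the two sides of a
best cut.

The paper \cite{CSWW} asks whether the bound in Theorem~\ref{th:tree} can be lowered to
$O(r\log r)$ or $O(r)$. We do not settle this, but the form (\ref{eq:F}) gives a partial
answer as a by-product, because equal degrees can be inserted together.
Omit the argument $m$, and suppose that $\alpha_{h+1}=\cdots=\alpha_k=a$ with $1\le h<k$.
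For $0\le x\le S$, tabulate $\Phi(x)=f(x)+\Phi(x-a)$, where $\Phi$ is zero at negative
arguments. A V-shaped permutation of $\{1,\ldots,k\}$ has some number $j$ of the items
$h+1,\ldots,k$ at its front and the others at its end. With $L'=L+ja$ and the symmetry
$f(x)=f(S-x)$, their terms in (\ref{eq:F}) telescope, and we get
\begin{eqnarray*}
F(k,L) &=& \max_{L'}\,\bigl[F(h,L')+\Phi(L')+\Phi(S-M_h-L')\bigr]\\
&& {}-\Phi(L)-\Phi(S-M_k-L),
\end{eqnarray*}
where $L'$ runs through $L,L+a,\ldots,L+(k-h)a$.
The bracket does not depend on $L$. So within each residue class modulo $a$, we need the
maxima of one sequence over all windows of a fixed length. These take linear time: cut the
sequence into blocks of that length, and store the prefix and suffix maxima of each block
(van Herk \cite{vH}). Each distinct degree thus costs $O(r)$ time. Since the degrees add up
to $2r-2$, only $O(\sqrt r)$ of them are distinct. The total time is therefore $O(r^{3/2})$
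in general, and $O(r)$ for bounded degrees, as in chemical trees.

\end{document}
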